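# Distributed Capacity-Achieving Strategies for Phase-Fading Interference Channels with Partial Message Passing

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine which channel gains the transmitters of an interference network must know in order to reach its capacity. We consider a Gaussian network with an arbitrary, known topology, links of equal strength, and independent uniform phase fading. With global knowledge, interference alignment gives each user the rate $\frac12\log(1+2P)$. For every $P>0$ and every pattern of transmitter knowledge, we show that this rate remains achievable if and only if each connected component is two-colourable, has at most one interferer per receiver, or has every link known to all transmitters on one of its sides. This classifies the topologies for any number of message-passing rounds, and the converse holds for all codes. We also bound the loss from above and below by the fraction of users that must be silenced to leave only such components. Finally, we allow arbitrary link strengths in bounded-degree networks made of fully connected cells of at least three users. There, a number of rounds independent of the network size approaches the sum-capacity if and only if the subgraphs of the conflict graphs form a hyperfinite class.

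## I. INTRODUCTION

Interference alignment lets every user of a fading network keep about half of its interference-free rate, however many interferers it has. The standard schemes give every transmitter all the channel gains. In a large network, however, a transmitter learns gains from messages passed by its neighbours, and so it knows only those nearby. We ask when this is enough, and how much is lost when it is not.

Aggarwal, Liu and Sabharwal [1] measured such knowledge in rounds of message passing. For the linear deterministic channel, Aggarwal, Avestimehr and Sabharwal [2] showed that 1.5 rounds achieve the sum-capacity for all gains exactly when every component is one-to-many or fully connected. They asked for the graph-theoretic condition for $d.5$ rounds. In [3] they introduced scheduling over subnetworks, and showed that it is optimal for several classes of topologies. The converses in these works choose unseen link strengths so that some transmitter picks the wrong rate. They do not apply when the right rate is known to everyone and only the alignment is in doubt. Alignment with missing knowledge has been studied for restricted schemes, such as retransmission without channel knowledge [4] and linear beamforming with incomplete knowledge [5]. Uncoordinated transmitters have also been modelled by an assumption on their codebooks [6].

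In this paper, we answer the question of [2] for the phase-fading Gaussian channel, with no restriction on the codes. When all links have equal strength, the symmetric capacity with global knowledge is $\frac12\log(1+2P)$ [7], [8]. We prove three results.

1) For equal strengths, Theorem 1 gives a necessary and sufficient graph condition for reaching this capacity. It covers every topology, every power and every assignment of known links to transmitters.

2) For equal strengths, Theorem 2 bounds the loss with $h$ hops of knowledge, on both sides, by a graph parameter. On good expanders with $K$ users, the loss per user stays above a constant until $h$ is of order $\log K$.

3) For arbitrary strengths, Theorem 3 identifies the bounded-degree families, among those built from fully connected cells of at least three users, in which a fixed number of rounds is nearly universally optimal.

The main step shows that a code near capacity cannot have a white covariance if it is one of two interferers at some receiver. In this sense the signal must favour a subspace, and neither random nor lattice codes can avoid it. Neighbouring covariances must be complementary, so the choice of subspace propagates through the network, rotated by each fading phase it passes. We then ask whether such a choice can be computed locally. The first step uses the Wasserstein continuity of entropy of Polyanskiy and Wu [9] and Eldan's stochastic localization [10]. The last step is close in spirit to the work of Hutchcroft, Rospuskova and Tamuz [11], who showed that local agreement on a symmetric binary choice is possible exactly on amenable graphs.

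Our channel is not the static deterministic channel of [2], and we do not settle the question for that channel. Also, the losses that we prove are at a fixed power, with constants that we do not compute.

Section II gives the model, Section III the results, and Section IV the conclusions. Two lemmas are proved in the appendices.

## II. PROBLEM FORMULATION

A *topology* is a bipartite graph $\mathcal G$ on transmitters $\mathsf T_1,\dots,\mathsf T_K$ and receivers $\mathsf D_1,\dots,\mathsf D_K$. Its link set $\mathcal E$ contains every direct link $(i,i)$, and we assume that it contains at least one cross link. We write $i\to j$ for a cross link from $\mathsf T_i$ to $\mathsf D_j$. The *conflict graph* joins users $i$ and $j$ if $i\to j$ or $j\to i$. The topology is *regular* if, for some $\Delta$, every transmitter and every receiver has exactly $\Delta$ cross links.

At time $t=1,\dots,n$, receiver $j$ observes

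$$Y_j(t)=\sum_{i:(i,j)\in\mathcal E} g_{ij}H_{ij}(t)X_i(t)+Z_j(t). \tag{1}$$

The phases $H_{ij}(t)$ are independent and uniform on the unit circle, and the noises are independent $\mathcal{CN}(0,1)$. Every transmitted word has energy at most $nP$. The strengths $g_{ij}\ge0$ are fixed in time. **Except in Section III-C, all strengths equal 1.**

As in [3], all nodes know the topology. Transmitter $i$ has a *view* $L_i\subseteq\mathcal E$, and its encoder may depend on the gains of the links in $L_i$ over the whole block. A receiver knows its own links and the views of the transmitters that it hears. Our converses hold even if the receivers know everything, and the schemes for Theorems 1 and 2 use the gains causally. Private or common randomness can be fixed at a value with small error probability, so we take the encoders to be deterministic.

The *$h$-hop view* consists of the links within $h\ge1$ hops of the transmitter, where a link incident to it is one hop away. The protocol of [1] with $d.5$ rounds gives the $2d$-hop view, together with the receiver knowledge just described.

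A rate tuple is *achievable* if it is a limit of rates of codes whose average error probabilities tend to zero as $n\to\infty$. We write $C_{sym}$ for the largest common rate and $C_{sum}$ for the largest sum-rate, and $C_{sym}(h)$, $C_{sum}(h)$ when the views are $h$-hop views. Logarithms are natural. Let

$$\sigma=1+2P,\qquad R^*=\tfrac12\log\sigma .$$

With global knowledge, the rate $R^*$ is achievable for all users [7], and $R_i+R_j\le 2R^*$ whenever $i\to j$ [8]. Thus the global symmetric capacity is $R^*$, and the global sum-capacity of a regular topology is $KR^*$. The letters $c$ and $C$ denote positive constants that depend only on $P$.

## III. EXISTENCE OF OPTIMAL STRATEGIES WITH $d.5$ ROUNDS OF MESSAGE PASSING

### A. Reaching the Capacity

Deleting a link from a connected topology leaves one connected piece if the link lies on a cycle, and two if it is a bridge. We call these pieces the *sides* of the link.

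**Definition 1.** *A connected topology with given views is*

1) two-colourable *if its conflict graph is bipartite;*
2) single-interferer *if every receiver hears at most one interferer;*
3) covered *if every link has a side on which all transmitters know that link.*

*A topology is* admissible *if each of its connected components has at least one of these properties.*

**Theorem 1.** *Let all strengths be 1, let $P>0$, and let the views be arbitrary. Then $C_{sym}=R^*$ if and only if the topology is admissible. For a regular topology, the same condition is necessary and sufficient for $C_{sum}=KR^*$.*

With $d.5$ rounds, property 3) may be replaced by the following: *every link that lies on a cycle is within $2d$ hops of every transmitter of the component.* Indeed, a component without cycles is two-colourable. In any other component, each bridge has a cycle on one side, and a transmitter on the other side is closer to the bridge than to that cycle.

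The one-to-many networks of [2] have properties 1) and 2), and the fully connected networks have property 3) when $d=1$. For another example, place $K\ge3$ users on a ring, each interfering with both neighbours. If $K$ is even, the transmitters need no channel knowledge. If $K$ is odd, every transmitter must know all $3K$ links.

For the converse, identify $\mathbb C^n$ with $\mathbb R^m$, where $m=2n$. Scale so that the noise is $\mathcal N(0,I)$ and codewords satisfy $|x|^2\le mP$. Real coordinates are needed to account for improper signalling [12]. The phases of link $e$ act by an orthogonal matrix $U_e$, and these matrices commute. For a symmetric matrix $M$, let $[M]$ be the matrix obtained by clipping its eigenvalues to $[-P,P]$. The following lemma is proved in Appendix A.

**Lemma 1.** *For every $P>0$ there is $c_0>0$ with the following property in every dimension $m$. Let $X,A,B$ be finitely supported random vectors in $\mathbb R^m$ with squared norms at most $mP$, let $Z\sim\mathcal N(0,I)$, and let all four be independent. Suppose that*

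$$I(A;A+Z),\quad I(B;B+Z),\quad I(X;X+A+B+Z)$$

*are all at least $m(\frac14\log\sigma-c_0)$. Then $\|[\operatorname{Cov}A-PI]\|_F^2\ge c_0m$.*

Given a code, define

$$\Phi_i=m^{-1/2}\,[\operatorname{Cov}(X_i\mid H)-PI].$$

This matrix is a function of the phases in $L_i$. For a random matrix, let $\|\Phi\|^2=\mathbb E\|\Phi\|_F^2$, so that $\|\Phi_i\|\le P$. For a rate tuple, let $s_{ij}=2R^*-R_i-R_j$.

**Lemma 2.** *Along any sequence of codes achieving $(R_1,\dots,R_K)$:*

*(a) If $i\to j$, then $s_{ij}\ge0$ and*

$$\|U_{jj}\Phi_jU_{jj}^T+U_{ij}\Phi_iU_{ij}^T\|^2\le Cs_{ij}+o(1).$$

*(b) If $a\to j$ and $b\to j$ with $a\ne b$, and $R_a,R_b,R_j\ge R^*-c_0$, then $\|\Phi_a\|^2\ge c_0-o(1)$.*

*Proof:* By Markov's inequality, the conditional error probabilities given $H$ are $o(1)$ outside a set of probability $o(1)$. That set contributes $o(1)$ to the norms, so fix $H$ outside it. Fano's inequality gives $I(X_j;Y_j)\ge nR_j-o(n)$ for every $j$. This remains true if any interferers are removed from $Y_j$. Since the noise is rotation invariant, part (b) follows from Lemma 1 applied to $U_{jj}X_j$, $U_{aj}X_a$ and $U_{bj}X_b$.

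For part (a), let $X=U_{jj}X_j$ and $A=U_{ij}X_i$. Put $M=\operatorname{Cov}X-PI$, $M'=PI-\operatorname{Cov}A$ and $E=M-M'$. Then

$$n(R_i+R_j)-o(n)\le I(X;X+A+Z)+I(A;A+Z)\le\tfrac12\log\det(\sigma I+E).$$

Let $\psi(y)=y-\log(1+y)\ge0$. Since $\operatorname{tr}E\le0$, we obtain

$$\operatorname{tr}\psi(E/\sigma)\le m s_{ij}+o(m). \tag{2}$$

In particular $s_{ij}\ge0$. Split $E=E_1+E_2$, where $E_1$ carries the eigenvalues in $[-2P,2P]$ and $E_2$ those above $2P$. By (2), both $\|E_1\|_F^2$ and $\operatorname{tr}E_2$ are at most $Cms_{ij}+o(m)$.

Let $F=[M]-[M']$, and let $(\mu_k,u_k)$ and $(\nu_l,v_l)$ be the eigenpairs of $M$ and $M'$. Clipping is nondecreasing and 1-Lipschitz, so

$$\|F\|_F^2=\sum_{k,l}\langle u_k,v_l\rangle^2([\mu_k]-[\nu_l])^2\le\operatorname{tr}(FE)\le\tfrac12\|F\|_F^2+\tfrac12\|E_1\|_F^2+2P\operatorname{tr}E_2 .$$

Hence $\|F\|_F^2\le Cms_{ij}+o(m)$. As clipping is odd, $F/\sqrt m$ is the matrix in (a). ∎

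*Proof of Theorem 1:* We begin with the converse. Suppose that a component has none of the three properties, and that all its users achieve $R^*$. By Lemma 2(a), if $\mathsf D_j$ hears $\mathsf T_a$ and $\mathsf T_b$, then

$$U_{aj}\Phi_aU_{aj}^T=\pm\,U_{bj}\Phi_bU_{bj}^T+o(1) \tag{3}$$

in the norm $\|\cdot\|$. The sign is negative when exactly one of $a,b$ equals $j$.

Let $e$ be a link that violates property 3). There are transmitters $\mathsf T_i,\mathsf T_k$ that do not know $e$, and a walk between them that crosses $e$ exactly once. If $e$ is a bridge, take one such transmitter on each side. If $e$ lies on a cycle, take $i=k$, go to the cycle by a shortest path, go round it, and return. Applying (3) along the walk gives

$$\Phi_k=\pm V\Phi_iV^T+o(1),$$

where $V$ is $U_e^{\pm1}$ times a matrix that depends only on other links.

Average this relation over the phases of $e$, on which neither $\Phi_i$ nor $\Phi_k$ depends. Averaging $U_eMU_e^T$ removes the blocks of a symmetric $M$ that connect different times, and makes each diagonal $2\times2$ block scalar. Hence $\Phi_k=\Theta+o(1)$ for a random matrix $\Theta$ that commutes with every $U_f$.

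By (3), every user $l$ of the component now has $\Phi_l=\pm\Theta+o(1)$, with the sign reversed along each conflict edge. There is an odd cycle, so $\Theta=o(1)$, and thus every $\Phi_l$ is $o(1)$. But some receiver hears two interferers, which contradicts Lemma 2(b).

In a regular topology, $\sum_{i\to j}s_{ij}=2\Delta(KR^*-\sum_iR_i)$. A sum-rate of $KR^*$ therefore forces every $s_{ij}$ to vanish. In a component with an odd conflict cycle, this forces all rates to equal $R^*$, and the argument above applies.

For achievability, we treat each component separately.

1) *Two-colourable.* The two colour classes take turns, each with power $2P$.

2) *Single-interferer.* All users employ independent Gaussian codebooks, and each receiver also decodes its interferer. The pair $(R^*,R^*)$ lies in the capacity region of the resulting multiple-access channel.

3) *Covered.* We modify the pairing scheme of [7]. Let $\zeta_e=1$ on cross links and $\zeta_e=-1$ on direct links. Quantize the phases of the links on cycles into $Q$ equal arcs, with $Q$ even. All nodes know these phases. Pair each time $t'$ with the earliest unpaired $t<t'$, if there is one, for which $H_e(t')$ and $\zeta_eH_e(t)$ lie in the same arc for all these links. By the law of large numbers, all but $o(n)$ times are paired.

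For a pair $(t,t')$, let $r_e=\zeta_eH_e(t)/H_e(t')$. For each bridge $e$, choose a side whose transmitters all know $e$. Give every node on that side the factor $r_e$ if the side contains the transmitter end of $e$, and the factor $r_e^{-1}$ otherwise. Let $\beta_i$ and $\gamma_j$ be the products of the factors at $\mathsf T_i$ and $\mathsf D_j$. Then $\beta_i/\gamma_j$ equals $r_{ij}$ on a bridge, and equals 1 on every other link. Transmitter $i$ can compute $\beta_i$. Receiver $j$ can compute $\gamma_j$ from $\beta_j$ and its direct link.

Transmitter $i$ sends a new Gaussian code symbol $x_i$ at time $t$, and sends $\beta_ix_i$ at time $t'$. Symbols that are never repeated are treated as erased. In $Y_j(t)-\gamma_j^{-1}Y_j(t')$, the coefficient of $x_i$ is within $2\pi/Q$ of $(1-\zeta_{ij})H_{ij}(t)$, and the noise has variance 2. Treating the residual interference as noise gives a rate that tends to $\frac12\log(1+4P/2)=R^*$ as $Q\to\infty$. ∎

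### B. Approaching the Capacity

A topology that is not admissible may become so when a few users are silent. We now show that this is the only way for the loss to be small.

**Definition 2.** *A set $S$ of users is $h$-admissible if the topology induced on $S$ is admissible when each transmitter has its $h$-hop view in $\mathcal G$. Let*

$$\theta_h=\min\ \max_i\ \Pr[i\notin S],\qquad \bar\theta_h=\min_S\,(1-|S|/K).$$

*The first minimum is over distributions on $h$-admissible sets, and the second is over $h$-admissible sets.*

**Theorem 2.** *Let all strengths be 1, and let every receiver hear at most $\Delta$ interferers. There is $c>0$, depending only on $P$, such that for all $h\ge1$,*

$$c\,(\theta_{2h+1}/\Delta)^2\ \le\ R^*-C_{sym}(h)\ \le\ R^*\theta_h. \tag{4}$$

*For a regular topology, (4) also holds with $C_{sum}(h)/K$ and $\bar\theta$ in place of $C_{sym}(h)$ and $\theta$.*

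Thus, on a family with bounded $\Delta$, the loss tends to zero uniformly as $h\to\infty$ if and only if $\theta_h$ does.

The converse turns a code into a random labelling of the users. A label is the symbol $\emptyset$, a node of $\mathcal G$, or a signed index $(p,\pm)$. Call $i\to j$ *good* if $i$ and $j$ both have label $\emptyset$, or have the same node label, or have the same index with opposite signs. Otherwise call it *bad*. The following lemma is proved in Appendix B.

**Lemma 3.** *Let $(R_1,\dots,R_K)$ be achievable with unit strengths and views $L_i$, and let $\omega>0$. There is a random labelling with these properties.*

*(a) A node label of user $i$ is $\mathsf T_i$ or an endpoint of a link in $L_i$.*

*(b) No user labelled $\emptyset$ has two interferers labelled $\emptyset$.*

*(c) Each cross link $i\to j$ is bad with probability at most $C\sqrt{s_{ij}}+\omega$.*

*Proof of Theorem 2:* Let $\xi=R^*-C_{sym}(h)$, and apply Lemma 3 with all rates equal to $C_{sym}(h)$, so that $s_{ij}=2\xi$. Let $S$ consist of the users with no bad incoming link. Then $\Pr[j\notin S]\le\Delta(C\sqrt{2\xi}+\omega)$.

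All cross links within $S$ are good, so each component of $S$ is of one of three kinds. If its labels are signed indices, it is two-colourable. If they are $\emptyset$, it is single-interferer by (b). Otherwise its users share a node label $v$, and by (a) its transmitters are within distance $h$ of $v$. In that case every link of the component is within $2h+1$ hops of each of its transmitters, so it is covered. Hence $S$ is $(2h+1)$-admissible. Letting $\omega\to0$ gives the lower bound in (4).

For a regular topology, take a sum-optimal tuple and let $\xi=R^*-C_{sum}(h)/K$. The $s_{ij}$ have mean $2\xi$ over the cross links. By concavity of the square root, the expected fraction of users outside $S$ is at most $\Delta(C\sqrt{2\xi}+\omega)$, which gives the same bound for $\bar\theta_{2h+1}$.

For achievability, we schedule subnetworks as in [3]. Give each $h$-admissible set a share of time equal to its probability, and use Theorem 1 within it. User $i$ obtains the rate $R^*\Pr[i\in S]$. For the sum-rate, use one largest $h$-admissible set. ∎

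**Corollary 1.** *Let $K\ge10^4$, let the conflict graph be $\Delta$-regular with $\Delta\ge3$, and let each of its edges carry cross links in both directions. Suppose that all adjacency eigenvalues but the largest have absolute value at most $0.95\Delta$. If all strengths are 1 and $(\Delta+2)^h\le\sqrt K$, then $C_{sum}(h)\le K(R^*-c)$, where $c>0$ depends only on $P$.*

*Proof:* Let $\mathbf A$ be the adjacency matrix. Apply Lemma 3 to a sum-optimal tuple, and group the users by label, ignoring signs. Every good link lies within a group $U$.

- For a node label, $|U|\le(\Delta+2)^h\le\sqrt K$. So $U$ contains $\mathbf 1_U^T\mathbf A\mathbf 1_U\le\Delta|U|^2/K+0.95\Delta|U|\le0.96\Delta|U|$ cross links.
- For $\emptyset$, the group contains at most $|U|$ cross links.
- For an index, let $x$ be the vector of signs on $U$. The number of good links in $U$ minus the number of bad ones is $-x^T\mathbf Ax\le0.95\Delta|U|$.

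Hence the good links outnumber the bad ones by at most $0.96\Delta K$. So at least 2% of the $\Delta K$ cross links are bad. Lemma 3(c) gives $0.02\le C\sqrt{2\xi}$, where $\xi=R^*-C_{sum}(h)/K$. ∎

Non-bipartite Ramanujan graphs satisfy the eigenvalue condition. Their diameter is $O(\log K)$, so for fixed $\Delta$ the logarithmic order is exact. In contrast, bipartite expanders have no loss for any $h$.

### C. Arbitrary Link Strengths

We now let the strengths $g_{ij}\ge0$ be arbitrary, and known only within the views. A strategy chooses each transmitter's rate and encoder from its view.

**Definition 3.** *A strategy is $\epsilon$-universally optimal if, for every choice of strengths, it is reliable and its sum-rate is at least $1-\epsilon$ times the sum-capacity with global knowledge.*

The case $\epsilon=0$ is the notion used in [1], [2]. Call a topology *cellular* if its users can be partitioned into fully connected cells of at least three users. Links between cells are arbitrary.

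A class of graphs is *hyperfinite* if for every $\epsilon>0$ there is $k$ such that each of its graphs can be cut into components of at most $k$ vertices by deleting at most an $\epsilon$ fraction of the vertices. Bounded-degree planar graphs are an example.

**Theorem 3.** *Fix $P>0$ and a family of cellular topologies whose conflict graphs have degrees at most $\Delta$. The following are equivalent.*

*(i) For every $\epsilon>0$ there is $h$ such that every topology in the family has an $\epsilon$-universally optimal strategy with $h$-hop views.*

*(ii) The subgraphs of the conflict graphs form a hyperfinite class.*

*Proof:* Assume (i), and let $U$ be a union of cells in one of the topologies. Set the strengths to 1 on the links among the users of $U$, and to 0 elsewhere. The phases of the other links are then common randomness and can be fixed. Every cell is regular, so the global sum-capacity is $|U|R^*$. Hence the deficits $y_i=R^*-R_i$ of the strategy satisfy $\sum_{i\in U}y_i\le\epsilon R^*|U|$.

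For three users of one cell, $2y_i=s_{ij}+s_{ik}-s_{jk}$. The $s_{ij}$ are nonnegative, and their sum over the pairs of a cell of size $q$ is $q-1$ times the total deficit of the cell. So $|y_i|$ is at most $\Delta/2$ times that total. It follows that $\sum_{i\to j}s_{ij}\le C'\epsilon|U|$, where $C'$ depends only on $P$ and $\Delta$.

By Lemma 3 and the Cauchy–Schwarz inequality, some labelling of $U$ has $O(\sqrt\epsilon\,|U|)$ bad links. Delete every cell that receives a bad link. Each remaining component contains a whole cell, so it is neither two-colourable nor single-interferer. Its users therefore share a node label, and there are at most $(\Delta+2)^h$ of them. Every subgraph of a conflict graph lies in a union of cells with at most $\Delta+1$ times as many vertices. This proves (ii).

Now assume (ii). We use a theorem of Romero, Wrochna and Živný [13, Theorem 1.6] (see also [14, Section 3]). It states that in a bounded-degree hyperfinite class closed under subgraphs, for every $\epsilon>0$ there is $k$ with the following property. Each graph has a random vertex set $S$ whose components have at most $k$ vertices, with $\Pr[i\in S]\ge1-\epsilon$ for all $i$.

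Take $h=2k$ and schedule these sets as in [3]. Each component knows all its own gains, so it can operate at its own sum-capacity. A globally optimal tuple $(R_i)$, restricted to a component, is achievable in that component alone. The sum-rate is therefore at least $\sum_iR_i\Pr[i\in S]\ge(1-\epsilon)\sum_iR_i$. ∎

## IV. CONCLUSIONS

In an equal-strength phase-fading network, three schemes account for every case in which partial knowledge reaches the symmetric capacity: time division, decoding a single interferer, and alignment with all cycles commonly known. With bounded degree, scheduling these schemes also accounts for every case in which the loss is small, at the price of about twice as many rounds and a square root in the loss. For bounded-degree cellular topologies with arbitrary strengths, a fixed number of rounds approaches the sum-capacity exactly when the subnetworks are hyperfinite.

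We do not know whether the square or the doubled radius in (4) is needed. It is also open whether the loss on expanders grows like $\log P$, which would be a loss in degrees of freedom.

## APPENDIX A
## A RECEIVER WITH TWO INTERFERERS

We prove Lemma 1. If it fails, there is a sequence of counterexamples with $c_0\to0$. In this appendix, $o(1)$ refers to that sequence, and $o(m)$ means $m\cdot o(1)$.

Subtract the means of $X,A,B$, which changes no mutual information or covariance. Write $\mathsf h$ for differential entropy, $\|\cdot\|_2$ for the root-mean-square norm, and $G_v$ for an independent $\mathcal N(0,vI)$ vector. Let

$$r=\tfrac14\log\sigma,\qquad N=A+Z,\qquad J(s)=I(B;B+G_{1/s}).$$

Clipping does not change the negative part of $\operatorname{Cov}A-PI$, so that part has trace $o(m)$. Since $\operatorname{tr}(\operatorname{Cov}A-PI)\le0$, the trace norm satisfies

$$\|\operatorname{Cov}A-PI\|_1=o(m). \tag{5}$$

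We derive incompatible upper and lower bounds on $I(B;B+N)$.

**Step 1: The upper bound.** Since $I(X;X+N)\ge I(X;X+N+B)$,

$$\mathsf h(X+N)-\mathsf h(Z)=I(X;X+N)+I(A;N)\ge2mr-o(m). \tag{6}$$

As $\mathbb E|X+N|^2\le m\sigma$, the left side is at most $2mr$. Hence $I(X;X+N)\le mr+o(m)$ and $D(X+N\,\|\,G_\sigma)=o(m)$. Talagrand's inequality [15] bounds the squared Wasserstein distance to $\mathcal N(0,\sigma I)$ by $2\sigma$ times the divergence. So there is a coupling with

$$w:=\|X+N-G_\sigma\|_2=o(\sqrt m). \tag{7}$$

Expanding into entropies gives

$$I(B;B+N)-I(B;B+N+X)=I(X;X+N)-I(X;X+N+B)\le o(m).$$

Next we argue as in [9]. Let $f$ be the density of $B+G_\sigma$. The Hessian of $-\log f$ is at most $I/\sigma$. Its gradient is $\mathbb E[G_\sigma\mid B+G_\sigma]/\sigma$, which has mean square at most $m/\sigma$. Using the coupling (7) independently of $B$,

$$\mathsf h(B+N+X)\le-\mathbb E\log f(B+N+X)\le\mathsf h(B+G_\sigma)+w\sqrt{m/\sigma}+\frac{w^2}{2\sigma}.$$

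Together with (6), this yields

$$I(B;B+N)\le J(1/\sigma)+o(m). \tag{8}$$

**Step 2: Two facts about $J$.** We have $J(1)\ge mr-o(m)$ and $J(1/\sigma)\le\frac m2\log(1+P/\sigma)$. The constant

$$\kappa=r-\tfrac12\log(1+P/\sigma)=\tfrac14\log\frac{(1+2P)^3}{(1+3P)^2}$$

is positive for all $P>0$. Since $J$ is concave [16],

$$J(s)\ge J(1/\sigma)+\kappa m\,(s-1/\sigma)-o(m),\qquad 1/\sigma\le s\le1. \tag{9}$$

For $\tau\ge1$, with $B'$ an independent copy of $B$, define

$$\Psi_\tau(z)=\mathbb E_B\log\mathbb E_{B'}\exp\frac{|z|^2-|z+B-B'|^2}{2\tau}.$$

The exponent is affine in $z$. So $\Psi_\tau$ is convex, and it is Lipschitz with constant $2\sqrt{mP}$. For every noise $V$ independent of $B$,

$$I(B;B+V)\ge-\mathbb E\Psi_\tau(V),\qquad J(1/\tau)=-\mathbb E\Psi_\tau(G_\tau). \tag{10}$$

This is the mismatched-decoding bound [17]. It follows by replacing the posterior of $B$ with the posterior computed for the noise $G_\tau$.

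**Step 3: A nearly Gaussian conditional mean of $X$.** Fix a small $\delta>0$. We construct $M$ and $W\sim\mathcal N(0,\delta I)$, jointly with $X$ and independently of $(A,B,Z)$, such that $\mathbb E[X\mid M]=M$ and

$$\mathbb E|M-W|^2\le C\delta^2m+o(m),\qquad \delta m-C\delta^2m-o(m)\le\mathbb E|M|^2\le\delta m. \tag{11}$$

We use a truncated form of the process of [10]. Let $p_0$ be the law of $X$, and let $W_u$ be a standard Brownian motion with filtration $\mathcal F_u$. On the finite support of $X$, solve

$$dp_u(x)=p_u(x)\,\langle x-M_u,\;Q_u\,dW_u\rangle .$$

Here $M_u$ and $\Sigma_u$ are the mean and covariance of $p_u$. The matrix $Q_u$ is obtained by applying $y\mapsto1/\max(y,P/2)$ to the eigenvalues of $\Sigma_u$. The coefficients are Lipschitz on the simplex, and the solution is a martingale that stays in the simplex.

Given $\mathcal F_\delta$, draw $X$ from $p_\delta$. Then $X$ has its original law, and $p_u$ is its conditional law given $\mathcal F_u$. Itô's formula gives $dM_u=\Sigma_uQ_u\,dW_u$ and

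$$I(X;\mathcal F_u)=\frac12\int_0^u\mathbb E\operatorname{tr}(Q_v^2\Sigma_v)\,dv\le\frac{mu}P.$$

Hence $\mathsf h(X+N\mid\mathcal F_u)\ge\mathsf h(X+N)-mu/P$. Put $E_u=\operatorname{Cov}A+\Sigma_u-2PI$, so that $\mathbb E\operatorname{tr}E_u\le0$. By (6) and the Gaussian bound on conditional entropy, as in (2),

$$\mathbb E\operatorname{tr}\psi(E_u/\sigma)\le 2mu/P+o(m).$$

Let $\nu_u$ be the number of eigenvalues of $\Sigma_u$ below $P/2$, and work in an eigenbasis of $\Sigma_u$. By convexity, $\operatorname{tr}\psi(E_u/\sigma)\ge\sum_k\psi((E_u)_{kk}/\sigma)$. For each of the $\nu_u$ small eigenvalues,

$$(E_u)_{kk}\le-P/2+|(\operatorname{Cov}A-PI)_{kk}|.$$

Bounding $\psi$ below by its tangent at $-P/(2\sigma)$ for these $k$, and by zero for the others, gives

$$\operatorname{tr}\psi(E_u/\sigma)\ge c\,\nu_u-C\|\operatorname{Cov}A-PI\|_1 .$$

By (5), $\mathbb E\nu_u\le Cum+o(m)$, uniformly in $u$. The eigenvalues of $\Sigma_uQ_u$ lie in $[0,1]$, and all but $\nu_u$ of them equal 1. The Itô isometry now gives (11) for $M=M_\delta$ and $W=W_\delta$.

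**Step 4: The lower bound.** Let $\rho=\delta^{5/4}$ and $\eta=\delta^{3/2}$. Let $X'$ be an independent copy of $X$. By (7), we can couple $G'\sim\mathcal N(0,\sigma I)$ with $(N,X')$ so that $\|N+X'-G'\|_2=o(\sqrt m)$. Take $(N,X',G')$, $(X,M,W)$, $B$ and $G_\eta$ to be independent, and set

$$V=(1-\rho)M+G_\eta-\rho G'.$$

Adding $V$ shrinks the noise $N$, much like the scaling in [18], while $M$ hides the shrinking. Since $B$ is independent of $(N,V)$,

$$I(B;B+N)\ge I(B;B+N\mid V)-I(N;V)\ge I(B;B+N+V)-I(N;V). \tag{12}$$

Consider the first term on the right. Up to an error of norm $o(\sqrt m)$,

$$N+V=(1-\rho)(N+M)-\rho X'+G_\eta .$$

Let $N'$ be an independent copy of $N$. The right side above is the conditional mean, given $(N,M,X',G_\eta)$, of

$$V'=(1-\rho)(N+X)-\rho(X'+N')+G_\eta .$$

The three terms of $V'$ are independent. By (7), $V'$ can be coupled within $o(\sqrt m)$ to $G_\tau$, where $\tau=((1-\rho)^2+\rho^2)\sigma+\eta$. Convexity and the Lipschitz bound give $\mathbb E\Psi_\tau(N+V)\le\mathbb E\Psi_\tau(G_\tau)+o(m)$. For small $\delta$ we have $1\le\tau\le(1-\rho)\sigma$. So (9) and (10) give

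$$I(B;B+N+V)\ge J(1/\sigma)+\kappa\rho m/\sigma-o(m). \tag{13}$$

For the second term, let $\mathsf h_v=\mathsf h((1-\rho)M+G_v)$. This is concave in $v$, by de Bruijn's identity and the monotonicity of Fisher information. Since $N-G'-V$ is a Markov chain,

$$I(N;V)\le I(G';V)=\mathsf h_{\eta+\rho^2\sigma}-\mathsf h_\eta\le\frac{2\rho^2\sigma}{\eta}\,(\mathsf h_\eta-\mathsf h_{\eta/2}). \tag{14}$$

Let $a=(1-\rho)^2\delta$. By (11), $\mathsf h_\eta\le\frac m2\log2\pi e(a+\eta)$. By convexity of divergence and (11),

$$D\big((1-\rho)M+G_{\eta/2}\,\big\|\,G_{a+\eta/2}\big)\le\mathbb E|M-W|^2/\eta\le C\sqrt\delta\,m+o(m).$$

Combining this with the lower bound on $\mathbb E|M|^2$ in (11),

$$\mathsf h_{\eta/2}\ge\tfrac m2\log2\pi e(a+\eta/2)-C\sqrt\delta\,m-o(m).$$

As $\eta/a\le C\sqrt\delta$, we get $\mathsf h_\eta-\mathsf h_{\eta/2}\le C\sqrt\delta\,m+o(m)$. Since $\rho^2/\eta=\delta$, (14) gives $I(N;V)\le C\delta^{3/2}m+o(m)$.

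Substituting this and (13) into (12),

$$I(B;B+N)\ge J(1/\sigma)+m\big(\kappa\delta^{5/4}/\sigma-C\delta^{3/2}\big)-o(m).$$

For a sufficiently small fixed $\delta$, this contradicts (8). ∎

## APPENDIX B
## FROM A CODE TO A LABELLING

We prove Lemma 3, using a code of large block length.

**Step 1: Fourier expansion.** Over $\mathbb C$, all the $U_e$ are diagonal in one fixed orthonormal basis. The $p$-th diagonal entry of $U_e$ is $H_e^{w_p}$. Here $H_e^w=\prod_tH_e(t)^{w(t)}$, and $w_1,\dots,w_m$ are the $2n$ signed unit vectors of $\mathbb Z^n$. In this basis, expand the entries of the Hermitian matrix $\Phi_i$:

$$\Phi_i(p,q)=\sum_\chi\phi_i(p,q,\chi)\prod_eH_e^{\chi_e},\qquad\chi=(\chi_e)_{e\in\mathcal E},\ \ \chi_e\in\mathbb Z^n .$$

A coefficient vanishes unless $\chi$ is supported on $L_i$.

Let $u=w_p-w_q$. For $i\to j$, let $\chi'$ be obtained from $\chi$ by adding $u$ on link $(i,j)$ and subtracting $u$ on link $(j,j)$. By Parseval's identity, Lemma 2(a) states that

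$$\sum_{p,q,\chi}|\phi_i(p,q,\chi)+\phi_j(p,q,\chi')|^2\le Cs_{ij}+o(1). \tag{15}$$

**Step 2: Anchors.** Define the *charge* of $(i,p,q,\chi)$ at a node $v$ to be

$$\sum_{e\ni v}\chi_e+u\,\mathbf 1\{v=\mathsf T_i\}.$$

The tuples $(i,p,q,\chi)$ and $(j,p,q,\chi')$ have the same charge at every node, as one checks at $\mathsf T_i$, $\mathsf T_j$ and $\mathsf D_j$. Moreover, the total charge on transmitters minus the total charge on receivers equals $u$.

Fix orderings of the nodes and of the links. If $p\ne q$, then $u\ne0$, and we define the *anchor* of the tuple to be the first node with nonzero charge. If $p=q$ and $\chi\ne0$, we define it to be the transmitter end of the first link with $\chi_e\ne0$. In both cases, the tuples paired in (15) have the same anchor. The anchor of a nonzero coefficient of $\Phi_i$ is $\mathsf T_i$ or an endpoint of a link in $L_i$.

Define a real vector $x_i$, indexed by the nodes and by $p=0,1,\dots,m$, as follows:

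$$x_i(v)=\Big(\sum_{\text{anchor }v}|\phi_i(p,q,\chi)|^2\Big)^{1/2},\qquad x_i(0)=R_i-R^*,\qquad x_i(p)=\phi_i(p,p,0)\ \ (p\ge1).$$

Then $|x_i|^2=\|\Phi_i\|^2+(R_i-R^*)^2\le C$. Note that $x_i(0)+x_j(0)=-s_{ij}$ and $s_{ij}\le2R^*$. So (15) and the triangle inequality give

$$\sum_v(x_i(v)-x_j(v))^2+\sum_{p=0}^m(x_i(p)+x_j(p))^2\le Cs_{ij}+o(1). \tag{16}$$

**Step 3: Sampling.** Let $c_1=\min(c_0^2,c_0/2)$. Give user $i$ the weight $\mu_i(\ell)=x_i(\ell)^2$ on each node or index $\ell$, and the weight $\mu_i(\emptyset)=\max(0,c_1-|x_i|^2)$. The total weight is at least $c_1$.

We use correlated sampling [19]. Let $\Omega_i=\{(\ell,y):0\le y<\mu_i(\ell)\}$, and draw one common sequence of independent uniform points from $\bigcup_i\Omega_i$. User $i$ takes the first coordinate of the first point that falls in $\Omega_i$. If this is an index $p$, the user attaches the sign of $x_i(p)$.

Property (a) follows from Step 2. If $\mu_i(\emptyset)>0$, then $R_i\ge R^*-c_0$ and $\|\Phi_i\|^2<c_0/2$. Property (b) therefore follows from Lemma 2(b) when $n$ is large.

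For (c), consider the first point in $\Omega_i\cup\Omega_j$, a set of measure at least $c_1$. The link $i\to j$ can be bad in only two cases.

1) The point lies in the symmetric difference of $\Omega_i$ and $\Omega_j$. This set has measure at most $2\sum_{\ell\ne\emptyset}|x_i(\ell)^2-x_j(\ell)^2|$. By (16) and the Cauchy–Schwarz inequality, this is at most $C\sqrt{s_{ij}}+o(1)$.

2) The point lies in both sets, at an index $p$ where $x_i(p)$ and $x_j(p)$ have the same sign. Such points have measure at most $\sum_p(x_i(p)+x_j(p))^2\le Cs_{ij}+o(1)$.

Dividing by $c_1$ and taking $n$ large proves (c). ∎
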